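# Optimal Model Averaging under Misspecification: Diversity, Small Ensembles and the Dirichlet Process

Claude

*Autonomous unpublished manuscript*

## Abstract

When a model family is misspecified, the natural target for prediction is the best average of its members. We determine, for a general family, how fast this target can be learned and by which algorithm. The answer is a spectral measure of ensemble diversity, $\mathbb D_n$. No algorithm can guarantee an excess log-loss below a constant times $\mathbb D_n/n$. Conversely, the best model average is always within squared Hellinger distance $O((1+\mathbb D_n)/n)$ of an ensemble with $O(1+\mathbb D_n)$ members.

It follows that an untuned Dirichlet process mixture is minimax optimal up to a factor $\kappa+\ln n$, where $\kappa$ is the regret of ordinary Bayesian learning against a single model. This factor is logarithmic for finite and Lipschitz parametric families. The guarantee holds simultaneously for data drawn from a mixture, for arbitrary i.i.d. data and for adversarial sequences. In particular, adversarial data are no harder than i.i.d. data, up to the same factor. Likelihood ratios between models may be unbounded.

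## 1 Introduction

A family of probabilistic models rarely contains the distribution of the data. In that case an average of several models can predict much better than any one of them. Masegosa [20] explained why Bayesian learning misses this gain: its posterior concentrates on the best single model. He proposed to target the log-loss of the model average, and derived objectives that reward diversity among the averaged models.

This leaves three basic questions. For a given family, how much data is needed to learn the best model average? How many ensemble members are needed? Which algorithm is optimal? Sharp answers are known for worst-case finite families and for some particular kernels.

**Contributions:** We answer the three questions with one quantity. After a single observation, Bayes' rule assigns a responsibility to each member of an ensemble. The *diversity dimension* $\mathbb D_n$ counts the directions in which these responsibilities have variance above $1/n$. Let $\mathcal R_n$ be the minimax excess log-loss for i.i.d. data and $\mathrm{Reg}_n$ the minimax regret for arbitrary sequences, both against the best model average. We prove
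$$
\frac{\mathbb D_n}{960}\;\le\; n\mathcal R_n\;\le\;\mathrm{Reg}_n\;\le\; C\,\big(\kappa+\ln(n+1)\big)(1+\mathbb D_n).
$$
The upper bound is attained by a Dirichlet process centred on the original prior. The same algorithm adapts to each data distribution. On well-specified mixtures, its posterior contracts at the minimax rate up to the same factor.

The main step is a converse to Occam's razor with absolute constants (Theorem 2). If the best model average can be learned to accuracy $\varepsilon\ge1/n$ from $n$ samples, then it is approximated to accuracy $O(\varepsilon)$ by $O(n\varepsilon)$ models.

## 2 Relevant prior work

The objectives of [20] were followed by multi-sample bounds [22] and by predictively oriented posteriors [21]. The main guarantee in [21] has order $n^{-1/2}$ up to logarithms, under regularity conditions. These works do not identify the optimal rate for a given family.

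For $d$ models, the worst-case risk has order $d/n$ and the worst-case regret has order $d\ln n$ for large $n$. See Compton et al. [5] for the former, with extra logarithms under misspecification, and [6, 12] for the latter. Li and Barron [16] obtain rates near $n^{-1/2}$ by approximating with finite mixtures, under conditions on likelihood ratios. None of these rates adapts to the geometry of the family.

For general classes, well-specified rates are governed by metric entropy [26], and adversarial rates by sequential complexities [13]. Misspecification can change the rate [7, 25]. We show that for model averaging the i.i.d. and adversarial problems have the same answer, up to the factor above.

Rates for Dirichlet process mixtures [19] have been derived kernel by kernel, for example for Gaussian [9] and Laplace [8] kernels. These proofs construct a finite approximating mixture by hand, and optimality is a separate question. Polyanskiy and Wu [24] also relate approximation by finite mixtures to estimation. We show that a sufficiently good finite approximation always exists.

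The closest analogue of Theorem 2 that we know is due to Li and Siegel [17]. They bound sparse approximation in a Hilbert space, with signed coefficients, by the entropy of a convex hull. Our weights must be probabilities, and our geometry changes with the weights. The proof borrows the idea of Lewis weights [4] and the rounding method of Bansal [1]. The change of measure in Section 3.1 is standard under misspecification [14].

## 3 Background

The data are $D=(x_1,\dots,x_n)\in\mathcal X^n$, with empirical distribution $\hat\nu$. The model $\theta\in\Theta$ has likelihood $p(x|\theta)\in[0,\infty)$. We do not require it to integrate to one, so conditional likelihoods are included. Throughout, $C$ is an absolute constant that may change between occurrences.

**Assumption 1.** $\Theta$ is a compact metric space, $p(x|\theta)$ is measurable in $x$ and continuous in $\theta$, and the prior $\pi$ has full support.

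For a distribution $\rho$ on $\Theta$, write $p_\rho(x)=\mathbb E_{\theta\sim\rho}\,p(x|\theta)$. We discard points at which all models vanish, so $p_\pi>0$. An *ensemble* $w$ is a finite list $\theta_1,\dots,\theta_k$, with repetitions allowed, and with positive weights $w_j$ summing to one. The squared Hellinger distance is $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

### 3.1 The best model average

For a data distribution $\nu$, the goal is to minimize $CE(\rho)=\mathbb E_\nu[-\ln p_\rho]$. We call $\nu$ *regular* if some $p^\star=p_{\rho^\star}$ is positive $\nu$-a.s. and satisfies the optimality condition [18]
$$
\mathbb E_\nu\big[p(x|\theta)/p^\star(x)\big]\le1\qquad\text{for all }\theta. \tag{1}
$$
The excess risk is $\mathcal E_\nu(\rho)=\mathbb E_\nu\ln(p^\star/p_\rho)\ge0$. It equals $CE(\rho)-\min CE$ whenever that difference is defined.

A model is *active* if equality holds in (1). For an ensemble $w$ of active models, the *tilt* of $\nu$ is $d\nu_w=(p_w/p^\star)\,d\nu$.

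A class $\mathcal N$ of regular distributions is *closed* if it contains all tilts of its members. Two examples are:

- $\mathcal N_{\rm all}$, the class of all regular distributions;
- $\mathcal N_{\rm mix}$, the class of all mixtures $p_\rho$, when the models are densities. For conditional densities the input distribution is arbitrary.

The minimax risk is $\mathcal R_n(\mathcal N)=\inf_{\hat\rho}\sup_{\nu\in\mathcal N}\mathbb E_{D\sim\nu^n}\mathcal E_\nu(\hat\rho)$. As in [20], an algorithm outputs a distribution on $\Theta$.

A sequential algorithm chooses $\rho_t$ from $x_1,\dots,x_{t-1}$. Its regret is
$$
\mathrm{Reg}(D)=\max_\rho\sum_{t=1}^n\ln\frac{p_\rho(x_t)}{p_{\rho_t}(x_t)} .
$$
We write $\mathrm{Reg}_n$ for the infimum over algorithms of $\sup_D\mathrm{Reg}(D)$.

### 3.2 The cost of learning a single model

Let $\kappa(D)$ be the largest regret of ordinary Bayesian learning against one model on a subsample:
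$$
\kappa(D)=\max_{B\subseteq\{1,\dots,n\}}\ \ln\frac{\max_\theta\prod_{t\in B}p(x_t|\theta)}{\mathbb E_{\theta\sim\pi}\prod_{t\in B}p(x_t|\theta)} .
$$
Subsamples with zero numerator are omitted. We write $\kappa(x)$ for a sample of one point. For i.i.d. data, $\kappa_n(\nu)$ is the least $b\ge0$ with $\mathbb E(\kappa(D)-b)_+\le1/n$.

For $d$ models and a uniform prior, $\kappa(D)\le\ln d$. Suppose instead that $\Theta=[0,1]^s$, the prior is uniform, and $\ln p(x|\cdot)$ is $G(x)$-Lipschitz in the maximum norm. Then $\kappa(D)\le1+s\ln(1+\sum_tG(x_t))$, so $\kappa_n(\nu)$ is logarithmic in $n$ whenever $\mathbb E_\nu G<\infty$.

**Lemma 1.** *If $\mathbb E_\nu\kappa(x)<\infty$, then $\nu$ is regular. In particular, every empirical distribution is regular. For regular $\nu$, the function $p^\star$ is unique $\nu$-a.s., and $\rho^\star$-almost every model is active. Each tilt $\nu_w$ is a regular probability distribution with optimum $w$.*

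A proof is given in Appendix A.1.

## 4 Diversity limits every learning algorithm

For a positive semidefinite matrix $A$, define the effective rank $\mathrm{er}(A)=\operatorname{tr}[A(I+A)^{-1}]$. For an ensemble $w$ of active models, define the responsibilities and their covariance by
$$
q_j(x)=\frac{w_j\,p(x|\theta_j)}{p_w(x)},\qquad V_w=\mathrm{Cov}_{x\sim\nu_w}\,q(x).
$$
The **diversity dimension** is
$$
\mathbb D_n(\nu)=\sup_w\ \mathrm{er}(nV_w),\qquad \mathbb D_n(\mathcal N)=\sup_{\nu\in\mathcal N}\mathbb D_n(\nu).
$$
It is at most $n$, because $\operatorname{tr}V_w\le1$.

For $k$ equally weighted members,
$$
k\operatorname{tr}V_w=\mathbb E_{\nu_w}\big[\mathrm{Var}_{\theta\sim w}\,p(x|\theta)\big/p_w(x)^2\big].
$$
Apart from its normalization, this is the variance term of [20]. The trace measures how much the members disagree. The effective rank measures in how many detectable ways they disagree.

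**Theorem 1 (Lower bound).** *For every regular $\nu$ and every algorithm $\hat\rho$,*
$$
\sup_w\ \mathbb E_{D\sim\nu_w^n}\,\mathcal E_{\nu_w}(\hat\rho)\ \ge\ \frac{\mathbb D_n(\nu)}{960\,n},
$$
*where $w$ ranges over ensembles of active models.*

*Proof sketch.* Perturb the weights of an ensemble multiplicatively. The Fisher information is comparable to $V_w$, and the van Trees inequality applies. Full proof in Appendix A.3.

## 5 The best model average is close to a small ensemble

Diversity is also the only obstacle to compressing a model average.

**Theorem 2 (Small ensembles).** *Let $\nu$ be regular and put $k=10^4(1+\mathbb D_n(\nu))$.*

*(a) For every finitely supported distribution $u$ on the active models, there is a random ensemble $w$ of at most $k$ active models such that*
$$
\mathbb E\,w=u,\qquad \mathbb E\,H^2(\nu_w,\nu_u)\le k/n .
$$

*(b) There is an ensemble $w$ of at most $k$ active models with $H^2(\nu_w,\nu)\le k/n$.*

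*Proof sketch.* A fixed-point argument gives each model a weight at which it is barely detectable among the others. Let $N$ be the number of members needed to represent $u$ with these weights. Sampling the members independently gives an ensemble with diversity dimension of order $N$, so $N\le C(1+\mathbb D_n(\nu))$. Sampling them by dependent rounding gives an ensemble with error $O(N/n)$. Full proof in Appendix A.4.

The theorem contains no logarithm and does not involve the size of the family or the prior.

## 6 Learning the best model average

### 6.1 Dirichlet process learning

Give $\rho$ a Dirichlet process prior $\Pi$ with base measure $\pi$ and concentration $1$. Let $\rho_t$ be the posterior mean of $\rho$ under the likelihood $\prod_{s<t}p_\rho(x_s)$. Following Barron [2], put $\bar\rho=\frac1n\sum_{t=1}^n\rho_t$. The algorithm has no tuning parameter.

**Theorem 3 (Upper bound).** *(a) For every sequence $D$, this algorithm satisfies*
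$$
\mathrm{Reg}(D)\le C\big(1+\mathbb D_n(\hat\nu)\big)\big(\kappa(D)+\ln(n+1)\big).
$$
*(b) For every $\nu$ with $\kappa_n(\nu)<\infty$,*
$$
\mathbb E\,\mathcal E_\nu(\bar\rho)\le \frac Cn\big(1+\mathbb D_n(\nu)\big)\big(\kappa_n(\nu)+\ln(n+1)\big).
$$

*Proof sketch.* The Dirichlet process competes with any ensemble at a cost $\kappa(D)+2\ln(n+1)$ per member. Observations that the ensemble misses go into singleton clusters. Apply this to the ensemble of Theorem 2. Full proof, with those of Corollaries 1 and 2, in Appendix A.5.

**Corollary 1 (Optimality on every closed class).** *Let $\mathcal N$ be closed, let $\kappa_n(\nu)\le\kappa$ on $\mathcal N$, and put $L=\kappa+\ln(n+1)$. Then*
$$
\frac{\mathbb D_n(\mathcal N)}{960}\le n\mathcal R_n(\mathcal N)\le n\sup_{\nu\in\mathcal N}\mathbb E\,\mathcal E_\nu(\bar\rho)\le CL\big(1+\mathbb D_n(\mathcal N)\big).
$$
*Moreover, let $k_n$ be the least $k$ such that every $\nu\in\mathcal N$ has an ensemble of at most $k$ active models with $H^2(\nu_w,\nu)\le k/n$. Then*
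$$
k_n/C\le 1+n\mathcal R_n(\mathcal N)\le CL\,k_n .
$$

**Corollary 2 (Adversarial and i.i.d. data).** *If $\kappa(D)\le\kappa$ for all $D\in\mathcal X^n$, then*
$$
n\mathcal R_n(\mathcal N_{\rm all})\le\mathrm{Reg}_n\le C\big(\kappa+\ln(n+1)\big)\big(1+n\mathcal R_n(\mathcal N_{\rm all})\big).
$$

For $d$ models, the sequential problem is Cover's portfolio problem [6] with returns restricted to a given set. We therefore obtain its minimax regret for every such set, up to a factor $\ln(dn)$.

**Corollary 3 (Posterior contraction).** *Suppose the models are densities and have a Hellinger $n^{-1/2}$-net of size $e^\kappa$. Suppose also that $\kappa_n(\nu)\le\kappa$ on $\mathcal N_{\rm mix}$. Let $r_n$ be the minimax squared Hellinger risk on $\mathcal N_{\rm mix}$ over all density estimators, and put $\varepsilon_n^2=(\kappa+\ln(n+1))(r_n+1/n)$. Then, for all $\nu\in\mathcal N_{\rm mix}$ and $A>0$,*
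$$
\mathbb E\ \Pi\big(H^2(p_\rho,\nu)>A\varepsilon_n^2\,\big|\,D\big)\le C/A .
$$

This establishes optimality without computing $r_n$. A proof is given in Appendix A.6.

### 6.2 Direct minimization of the predictive loss

For a finite family, minimizing the empirical version of $CE$ is a convex program, known as stacking [27]. After slight smoothing, it is nearly minimax on $\mathcal N_{\rm all}$ for every family, with a bound that depends only on the data.

**Theorem 4.** *Let $|\Theta|=d$, let $\pi$ be uniform, and put $L=\ln(d(n+1))$. For every $\nu$ and $\xi\in(0,1)$, with probability at least $1-\xi$, every maximizer $\hat\rho$ of $\sum_t\ln p_\rho(x_t)$ satisfies*
$$
\mathcal E_\nu\Big(\frac{n\hat\rho+\pi}{n+1}\Big)\le\frac{CL}{n}\Big[L\big(1+\mathbb D_n(\hat\nu)\big)+\ln\frac1\xi\Big].
$$

*Proof sketch.* Theorem 2(a) writes $\hat\rho$ as an average of small ensembles that fit the data well on average. Small ensembles generalize, and Jensen's inequality transfers their guarantee to $\hat\rho$. Full proof in Appendix A.7.

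Thus the first-order Jensen inequality, which is loose over single models [20], becomes nearly tight over ensembles of size $O(1+\mathbb D_n)$.

## 7 Examples

The calculations are in Appendix B.

**Low rank and bounded ratios.** If the likelihoods span a space of dimension $r$, then $\mathbb D_n\le r$. If all likelihood ratios are at most $R$, then $\mathbb D_n\le CR\sqrt n$. The algorithm attains the better of the two bounds without knowing either.

**Laplace mixtures.** For $p(x|\theta)=\frac12e^{-|x-\theta|}$ and a uniform prior on $[0,1]$, the diversity dimension has order $n^{1/5}$ on both $\mathcal N_{\rm mix}$ and $\mathcal N_{\rm all}$. The excess risk is $O(n^{-4/5}\ln n)$ under any data distribution, and the exponent is optimal. The posterior contracts at Hellinger rate $n^{-2/5}\sqrt{\ln n}$, compared with the exponent $3/8$ in [8].

**Misspecification can be free.** Consider classifiers whose label probabilities are all at least $\gamma$. Then $\mathbb D_n(\mathcal N_{\rm all})\le\mathbb D_n(\mathcal N_{\rm mix})/\gamma$. Adversarial inputs and labels are thus no harder than well-specified i.i.d. data, up to a factor $(\kappa+\ln n)/\gamma$.

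**Misspecification can prevent learning.** Let $\mathcal X=\Theta=\{1,\dots,n^2\}$ and $p(x|\theta)=(1-\frac1n)n^{-2}+\frac1n\mathbf 1\{x=\theta\}$. Then $\mathbb D_n(\mathcal N_{\rm mix})\le1$, but $\mathbb D_n(\mathcal N_{\rm all})\ge(n-1)/5$.

**The factor cannot be removed.** Take $d$ point masses. For $d=2$ we have $\mathbb D_n\le2$, while the regret has order $\ln n$. For $d\ge n^2$ we have $\mathbb D_n\le n$, while the minimax risk has order $\ln d$ for large $n$ [23]. So both terms of $\kappa+\ln n$ are needed in the bound displayed in the introduction.

## 8 Discussion

Diversity was introduced in [20] to explain the benefit of model averaging. Our results show that its spectrum also determines the cost, both in data and in ensemble members. They also show that Bayesian learning is nearly optimal under misspecification once the prior is placed on the averaging distribution.

There are three limitations. The lower and upper bounds differ by $\kappa+\ln n$, which is large for large neural networks. The lower bound under misspecification concerns algorithms that output a model average. Finally, we give no efficient implementation of the Dirichlet process predictor. Theorem 4 covers finite families with i.i.d. data, and an efficient sequential algorithm with the regret of Theorem 3 remains open.

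## A Proofs

### A.1 Proof of Lemma 1

Let $F(\rho)=\mathbb E_\nu\ln(p_\rho/p_\pi)$. The integrand is weakly continuous in $\rho$ and at most $\kappa(x)$. By Fatou's lemma, $F$ is upper semicontinuous on a compact set. It therefore has a maximizer $\rho^\star$, and $F(\rho^\star)\ge F(\pi)=0$. In particular $p^\star>0$ a.s.

With $h=p(\cdot|\theta)/p^\star$, maximality gives $\mathbb E_\nu[\epsilon^{-1}\ln(1-\epsilon+\epsilon h)]\le0$. The integrand is at least $-2$ for $\epsilon\le1/2$ and tends to $h-1$ as $\epsilon\to0$. Fatou's lemma gives (1).

If $p'$ also satisfies (1), then $\mathbb E_\nu[p'/p^\star+p^\star/p']\le2$, so $p'=p^\star$ a.s. The left side of (1) has mean one under $\rho^\star$, so $\rho^\star$-almost every model is active.

Finally, $\nu_w$ has mass one because the members of $w$ are active, and
$$
\mathbb E_{\nu_w}[p(\cdot|\theta)/p_w]=\mathbb E_\nu[\mathbf 1\{p_w>0\}\,p(\cdot|\theta)/p^\star]\le1.\qquad\square
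$$

### A.2 Properties of the effective rank

The effective rank is an increasing function of the eigenvalues. It is therefore monotone in the semidefinite order and does not increase on passing to a principal submatrix. Also,
$$
\mathrm{er}(A)\le\min\{\operatorname{rank}A,\operatorname{tr}A\},\qquad \mathrm{er}(sA)\le s\,\mathrm{er}(A)\ \ (s\ge1),\qquad \mathrm{er}(A+B)\le\mathrm{er}(A)+\mathrm{er}(B).
$$
The last bound follows from $\operatorname{tr}[A(I+A+B)^{-1}]\le\mathrm{er}(A)$ and the same inequality for $B$.

Let $G$ be the Gram matrix of vectors $y_i$ in a Hilbert space, and put $T=\sum_iy_i\otimes y_i$. Then $G$ and $T$ have the same nonzero eigenvalues. Completing the square gives, for any vectors $z_i$,
$$
\mathrm{er}(G)=\sum_i\langle y_i,(I+T)^{-1}y_i\rangle\ \ge\ \sum_i\Big[2\langle y_i,z_i\rangle-\sum_{i'}\langle y_{i'},z_i\rangle^2-\|z_i\|^2\Big]. \tag{2}
$$

### A.3 Proof of Theorem 1

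Fix an ensemble $w$ of $k$ active models and write $V=V_w$. Note that $\mathbb E_{\nu_w}q=w$. For $\alpha\in[-\frac14,\frac14]^k$, give the same members the weights $w_j(1+\alpha_j-\langle\alpha,w\rangle)$. The resulting tilt $\nu^\alpha$ has density
$$
h_\alpha=1+\langle\alpha,q-w\rangle\in[\tfrac12,\tfrac32]
$$
with respect to $\nu_w$.

Put $\hat h=p_{\hat\rho}/p_w$, so that $\int\hat h\,d\nu_w\le1$. From $-\ln s\ge2(1-\sqrt s)$ we obtain
$$
\mathcal E_{\nu^\alpha}(\hat\rho)\ge2-2\int\sqrt{\hat hh_\alpha}\,d\nu_w\ge\int\Big(\sqrt{\hat h}-\sqrt{h_\alpha}\Big)^2d\nu_w. \tag{3}
$$

We bound the right side from below for any nonnegative estimator $\hat h$. Let $\tilde h$ be $\hat h$ clipped to $[\frac12,\frac32]$. Let $\langle\hat\alpha,q-w\rangle$ be the projection of $\tilde h-1$ in $L^2(\nu_w)$ onto the span of the functions $q_j-w_j$, with $\hat\alpha$ of minimal norm. The right side of (3) is at least
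$$
\tfrac16\|\tilde h-h_\alpha\|^2\ge\tfrac16(\hat\alpha-\alpha)^\top V(\hat\alpha-\alpha).
$$

We now use the van Trees argument [11]. Draw the $\alpha_j$ independently with density proportional to $(1-16\alpha_j^2)^2$, which has Fisher information $160$. Let $S$ be the gradient in $\alpha$ of the joint log-density of $(\alpha,D)$.

Integration by parts gives $\mathbb E[(\hat\alpha-\alpha)S^\top]=I$. Since $h_\alpha\ge\frac12$,
$$
\mathbb E[SS^\top]\preceq160I+2nV\preceq J:=160(I+nV).
$$
Expanding the second moment of $\hat\alpha-\alpha-J^{-1}S$ gives $\mathbb E[(\hat\alpha-\alpha)(\hat\alpha-\alpha)^\top]\succeq J^{-1}$. The average risk is therefore at least $\frac16\operatorname{tr}(VJ^{-1})=\mathrm{er}(nV)/(960n)$. Take the supremum over $w$. $\square$

### A.4 Proof of Theorem 2

Put $K=1+\mathbb D_n(\nu)$. Let $u$ give weights $u_j>0$ to $\theta_1,\dots,\theta_d$. All integrals and inner products below are with respect to $\mu=n\nu_u$. The functions $h_j=p(\cdot|\theta_j)/p_u$ are bounded and satisfy $\sum_ju_jh_j=1$ and $\int h_j=n$.

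**Step 1: choosing a weight for each model.** For $a\in[\frac1{3n+1},1]^d$, define
$$
\lambda_j=u_j/a_j,\qquad g_j=a_jh_j,\qquad f_j=\min\{g_j,2\},\qquad M=\sum_j\lambda_j\,f_j\otimes f_j,
$$
$$
\ell_j=\langle f_j,(I+M)^{-1}f_j\rangle,\qquad \beta_j=\int(g_j-1)_+ .
$$
Note that $\sum_j\lambda_jg_j=1$ pointwise.

We have $\ell_j\le\|f_j\|^2\le2na_j$ and $\beta_j\le na_j$. Hence $a\mapsto\big(a_j/(a_j+\ell_j+\beta_j)\big)_j$ maps the box continuously into itself. By Brouwer's theorem we can fix $a$ such that
$$
a_j+\ell_j+\beta_j=1\qquad\text{for all }j.
$$
In particular $\ell_j,\beta_j\le1$. Multiplying by $\lambda_j$ and summing gives
$$
N:=\sum_j\lambda_j=1+\mathrm{er}(M)+B,\qquad B:=\sum_j\lambda_j\beta_j. \tag{4}
$$

**Step 2: independent sampling shows that $N\le539K$.** Let the list $S$ contain a Poisson$(\lambda_j)$ number of copies of each $j$, independently. Put $v=\sum_{i\in S}g_i$ and $s=\sum_{i\in S}a_i$. Then $\mathbb Ev=1$ pointwise and $\mathbb Es=1$. Define
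$$
G_{ii'}=\int\frac{g_ig_{i'}}{1+v},\qquad i,i'\in S.
$$

Form an ensemble $w'$ from the members of $u$, with weights $u_j/(1+s)$, and the members of $S$, with weights $a_i/(1+s)$. The responsibility of $i\in S$ is $g_i/(1+v)$, and $d\nu_{w'}/d\nu_u=(1+v)/(1+s)$. Thus $G/(1+s)$ is a principal submatrix of
$$
n\mathbb E_{\nu_{w'}}[qq^\top]=nV_{w'}+nw'w'^\top .
$$
It follows that $\mathrm{er}(G)\le(1+s)K$, and so
$$
\mathbb E\,\mathrm{er}(G)\le2K. \tag{5}
$$

Apply (2) with $y_i=g_i/\sqrt{1+v}$ and $z_i=\phi_i\sqrt{1+v}$, for any bounded functions $\phi_i$:
$$
\mathrm{er}(G)\ge\sum_{i\in S}\Big[2\langle g_i,\phi_i\rangle-\langle g_i,\phi_i\rangle^2-\sum_{i'\ne i}\langle g_{i'},\phi_i\rangle^2-\int\phi_i^2(1+v)\Big]. \tag{6}
$$
Here $i'\neq i$ refers to positions in the list. We take expectations with the Mecke formula [15, Theorem 4.1],
$$
\mathbb E\sum_{i\in S}F(i,S\setminus i)=\sum_j\lambda_j\,\mathbb EF(j,S).
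$$

*Bounding $B$.* Let $\psi_j=(1-1/g_j)_+$, with $\psi_j=0$ where $g_j=0$. Then $0\le\psi_j\le1$ and $\int\psi_j\le\langle g_j,\psi_j\rangle=\beta_j$. Choose
$$
\phi_i=\epsilon\,\psi_i\,\mathbf 1\{g_{i'}\le2\text{ for all }i'\ne i\}.
$$
For a member of type $j$, the expectations of the four terms in (6) are bounded as follows.

1. At each $x$, the indicator equals one with probability at least $1-\sum_{j'}\lambda_{j'}\mathbf 1\{g_{j'}(x)>2\}\ge\frac12$. The first term is therefore at least $\epsilon\beta_j$.
2. The second is at most $\epsilon^2\beta_j^2\le\epsilon^2\beta_j$.
3. For $i'\ne i$, we have $0\le\langle g_{i'},\phi_i\rangle\le\epsilon\langle f_{i'},\psi_j\rangle\le2\epsilon$. The third is at most $2\epsilon^2\sum_{j'}\lambda_{j'}\langle f_{j'},\psi_j\rangle\le2\epsilon^2\beta_j$.
4. The fourth is at most $\epsilon^2\int\psi_j(2+g_j)\le3\epsilon^2\beta_j$.

With $\epsilon=1/12$, we get $\mathbb E\,\mathrm{er}(G)\ge(\epsilon-6\epsilon^2)B=B/24$. By (5), $B\le48K$.

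*Bounding $\mathrm{er}(M)$.* Define $\tilde v$ and $\tilde G$ like $v$ and $G$, with $f$ in place of $g$. Use the analogue of (6) with $\phi_j=\frac15(I+M)^{-1}f_j$. Since $1+f_j+\mathbb E\tilde v\le4$,
$$
\mathbb E\,\mathrm{er}(\tilde G)\ge\sum_j\lambda_j\Big[\tfrac25\ell_j-\tfrac1{25}\ell_j^2-\langle\phi_j,(M+4I)\phi_j\rangle\Big]\ge\tfrac15\,\mathrm{er}(M).
$$
The last step uses $\ell_j\le1$ and $\langle\phi_j,(M+4I)\phi_j\rangle\le\frac4{25}\ell_j$.

Outside $R=\bigcup_{i\in S}\{g_i>2\}$, the integrands defining $\tilde G$ and $G$ agree. The contribution of $R$ to $\tilde G$ has trace
$$
\int_R\frac{\sum_if_i^2}{1+\tilde v}\le2\mu(R)\le2\sum_{i\in S}\beta_i .
$$
Monotonicity and subadditivity give $\mathbb E\,\mathrm{er}(\tilde G)\le\mathbb E\,\mathrm{er}(G)+2B\le98K$. Hence $\mathrm{er}(M)\le490K$, and (4) gives $N\le539K$.

**Step 3: dependent rounding.** Split each index $j$ into copies with the same $a_j$, dividing $\lambda_j$ among them so that every intensity is at most one. This leaves $M$, $B$ and $N$ unchanged.

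Let $P$ project onto the eigenvectors of $M$ with eigenvalue above one. Put $r=\operatorname{rank}P$ and $f_j^\perp=(I-P)f_j$. Then
$$
r\le2\,\mathrm{er}(M),\qquad\sum_j\lambda_j\|f_j^\perp\|^2=\operatorname{tr}[(I-P)M]\le2\,\mathrm{er}(M).
$$

We construct a martingale $y$ in the unit cube, starting at $\lambda$. It preserves $\sum_jy_j$, $\sum_jy_ja_j$ and $\sum_jy_jPf_j$, which amount to $r+2$ linear constraints.

Let $F=\{j:0<y_j<1\}$ and suppose $|F|>2(r+2)$. Consider the quadratic form on $\mathbb R^F$ given by
$$
Q(\zeta)=\Big\|\sum_j\zeta_jf_j^\perp\Big\|^2-2\sum_j\zeta_j^2\|f_j^\perp\|^2 .
$$
After dropping zero vectors and normalizing the others, its matrix is $\Gamma-2I$, where $\Gamma$ is a Gram matrix of trace at most $|F|$. So $Q$ has at most $|F|/2$ positive eigenvalues, and it is nonpositive on a subspace of dimension greater than $r+2$. That subspace contains some $\zeta\ne0$ that preserves the constraints.

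The line $y+\mathbb R\zeta$ meets the cube in a segment. Move to one of its two endpoints, with probabilities that make the mean step zero. Each step shrinks $F$, and we stop when $|F|\le2(r+2)$.

At the end $\mathbb Ey=\lambda$, and $y$ has at most $N+2(r+2)\le5N$ nonzero coordinates. Martingale increments are orthogonal, and $\mathrm{Var}(y_j)\le\lambda_j$ because $y_j\in[0,1]$. Therefore
$$
\mathbb E\Big\|\sum_j(y_j-\lambda_j)f_j\Big\|^2\le2\sum_j\mathrm{Var}(y_j)\|f_j^\perp\|^2\le4\,\mathrm{er}(M).
$$

**Step 4: the approximation error.** Set $w_j=y_ja_j$. These weights sum to one, and $\mathbb Ew=u$ after merging copies. Write $h=p_w/p_u=1+U+W$, where
$$
U=\sum_j(y_j-\lambda_j)f_j,\qquad W=\sum_j(y_j-\lambda_j)(g_j-f_j).
$$
Since $\mathbb E|y_j-\lambda_j|\le2\lambda_j$ and $\int(g_j-f_j)\le\beta_j$, we have $\mathbb E\int|W|\le2B$. Considering whether or not $|W|\le|U|$ shows that
$$
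(\sqrt h-1)^2\le\min\{(h-1)^2,|h-1|\}\le4U^2+2|W|.
$$
Thus
$$
n\,\mathbb EH^2(\nu_w,\nu_u)\le16\,\mathrm{er}(M)+4B\le16N\le8624K.
$$
The ensemble has at most $5N\le2695K$ members. This proves (a).

For (b), let $u$ be the empirical distribution of $m$ independent draws from $\rho^\star$. These are a.s. active. The law of large numbers and dominated convergence give $\mathbb E\int|p_u/p^\star-1|\,d\nu\to0$ as $m\to\infty$. So $H(\nu_u,\nu)$ can be made arbitrarily small. The bound $8624K$ and the triangle inequality now give (b). $\square$

### A.5 Proof of Theorem 3 and Corollaries 1 and 2

**Lemma A.1.** *For every ensemble $w$ with $k$ members,*
$$
\sum_{t=1}^n\ln\frac{p_w(x_t)+p_\pi(x_t)/n}{p_{\rho_t}(x_t)}\le k\big(\kappa(D)+2\ln(n+1)\big).
$$

*Proof.* By the chain rule and the Pólya urn representation [3, 19],
$$
\prod_tp_{\rho_t}(x_t)=\mathbb E_{\rho\sim\Pi}\prod_tp_\rho(x_t)=\frac1{n!}\sum_{\mathcal B}\prod_{B\in\mathcal B}\Big[(|B|-1)!\ \mathbb E_{\pi}\prod_{t\in B}p(x_t|\theta)\Big], \tag{7}
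$$
where $\mathcal B$ ranges over partitions of $\{1,\dots,n\}$.

Expand $\prod_t(p_w+p_\pi/n)(x_t)$ over labellings of the observations by $0,\dots,k$, where label $0$ selects $p_\pi/n$. Let $n_j$ be the label counts. Associate to a labelling the partition whose blocks are the nonempty classes of labels $1,\dots,k$, together with one singleton for each observation labelled $0$.

A multinomial probability is at most one, so
$$
n^{-n_0}\prod_{j\ge1}w_j^{n_j}\le\frac{(n-n_0)!}{n!}\cdot\frac{\prod_{j\ge1}n_j!}{(n-n_0)!}\le\frac{n^k}{n!}\prod_{j\ge1:\,n_j>0}(n_j-1)! .
$$
By the definition of $\kappa(D)$, the term of a labelling is then at most $(ne^{\kappa(D)})^k$ times the term of its partition in (7). A partition arises from at most $(n+1)^k$ labellings, since each positive label selects one block or none. $\square$

**Lemma A.2.** *For $h\ge0$ and $L\ge0$,*
$$
-\ln\max\{h,e^{-L}\}\le1-h+(4L+3)(\sqrt h-1)^2 .
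$$

*Proof.* If $h\ge\frac14$, apply $\ln(1+z)\ge z-z^2$ at $z=\sqrt h-1\ge-\frac12$. This gives $-\ln h\le1-h+3(\sqrt h-1)^2$. If $h<\frac14$, the left side is at most $L\le4L(\sqrt h-1)^2$. $\square$

*Proof of Theorem 3.* Let $w$ have at most $k$ active members and satisfy $nH^2(\nu_w,\nu)\le k$. Fix $b\ge0$, and put $L=b+\ln n$ and $h=p_w/p^\star$. Since $p^\star\le e^{\kappa(x)}p_\pi$,
$$
\ln\frac{p^\star}{p_w+p_\pi/n}\le-\ln\max\{h,e^{-L}\}+(\kappa(x)-b)_+ .
$$
As $\mathbb E_\nu h=1$, Lemma A.2 gives
$$
n\,\mathbb E_\nu\ln\frac{p^\star}{p_w+p_\pi/n}\le(4L+3)k+n\,\mathbb E_\nu(\kappa(x)-b)_+ . \tag{8}
$$

For (a), take $\nu=\hat\nu$ and $b=\kappa(D)$. The last term of (8) vanishes. Adding Lemma A.1 gives $\mathrm{Reg}(D)\le Ck(\kappa(D)+\ln(n+1))$.

For (b), take $b=\kappa_n(\nu)$. The last term of (8) is at most one, and $\mathbb E\kappa(D)\le b+1$. Convexity, Lemma A.1 and (8) give
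$$
n\,\mathbb E\,\mathcal E_\nu(\bar\rho)\le\mathbb E\sum_t\ln\frac{p^\star(x_t)}{p_{\rho_t}(x_t)}\le Ck\big(\kappa_n(\nu)+\ln(n+1)\big). \tag{9}
$$
In both cases, Theorem 2(b) supplies $w$ with $k=10^4(1+\mathbb D_n(\nu))$. $\square$

*Proof of Corollary 1.* The first display combines Theorems 1 and 3(b). Theorems 2 and 1 give $k_n\le C(1+n\mathcal R_n(\mathcal N))$. The remaining inequality follows from (9) with $k=k_n$. $\square$

*Proof of Corollary 2.* The first inequality of (9) holds for every sequential algorithm, and its right side is at most that algorithm's worst-case regret. This gives the lower bound. The upper bound follows from Theorems 3(a) and 1, since $\hat\nu\in\mathcal N_{\rm all}$. $\square$

### A.6 Proof of Corollary 3

Appendix A.3 bounds the right side of (3) for an arbitrary estimator, so $\mathbb D_n(\mathcal N_{\rm mix})\le960nr_n$. By Theorem 2(b), every mixture is within squared Hellinger distance $k/n$ of an ensemble with at most $k$ members, for some integer $k\le C(1+nr_n)$.

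Move the members to the net and round the weights to multiples of $1/n$. These two steps cost at most $1/n$ and $k/n$ in squared Hellinger distance. The mixtures are therefore covered by $(e^\kappa(n+1))^k\le e^{Cn\varepsilon_n^2}$ balls of radius $C\varepsilon_n$.

For any density $P$, there is a test of $\nu$ against the Hellinger ball of radius $H(\nu,P)/2$ around $P$ with both error probabilities at most $e^{-nH^2(\nu,P)/8}$ [10, Appendix D]. Let $\mathcal F=\{\rho:H^2(p_\rho,\nu)>A\varepsilon_n^2\}$. We may assume that $A$ exceeds a large absolute constant. Let $\varphi$ be the maximum of these tests over the centres of the covering balls that meet $\mathcal F$. Then $\mathbb E_\nu\varphi\le e^{-An\varepsilon_n^2/64}$, and the error probability of $\varphi$ on $\mathcal F$ is at most $e^{-An\varepsilon_n^2/32}$.

Let $Z=\sum_t\ln(p^\star/p_{\rho_t})(x_t)$. By (9), $\mathbb EZ\le Cn\varepsilon_n^2$. Also $\mathbb EZ_-\le\mathbb Ee^{-Z}\le1$, and $n\varepsilon_n^2\ge\ln2$. Since
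$$
\Pi(\mathcal F|D)=e^Z\int_{\mathcal F}\prod_t\frac{p_\rho(x_t)}{p^\star(x_t)}\,d\Pi(\rho),
$$
Fubini's theorem and Markov's inequality give
$$
\mathbb E\,\Pi(\mathcal F|D)\le\mathbb E\varphi+\mathbb P\big(Z>An\varepsilon_n^2/64\big)+e^{-An\varepsilon_n^2/64}\le C/A.\qquad\square
$$

### A.7 Proof of Theorem 4

For a nonnegative vector $w$, put $w^+=(nw+\pi)/(n+1)$ and $h_w=p_{w^+}/p^\star$. Given a probability vector $w$ with $k$ nonzero entries, round these entries up to multiples of $1/(dn^2)$ to obtain $w'$. Then $h_w\le h_{w'}\le(1+\frac1n)h_w$. For each $k$ there are at most $e^{2kL}$ such vectors $w'$.

Apply Markov's inequality to $\prod_t\sqrt{h_{w'}(x_t)}$ at level $\xi e^{-3kL}$, and take a union bound. With probability at least $1-\xi$, for all $k$ and all such $w$,
$$
n\big(1-\mathbb E_\nu\sqrt{h_w}\big)\le-\tfrac12\sum_t\ln h_w(x_t)+3kL+\ln\tfrac1\xi+\tfrac12 . \tag{10}
$$
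We have $h_w\ge e^{-L}$ and $\mathbb E_\nu h_w\le1$. Lemma A.2 therefore gives
$$
\mathcal E_\nu(w^+)\le(4L+3)\,\mathbb E_\nu\big[1-h_w+(\sqrt{h_w}-1)^2\big]=(8L+6)\big(1-\mathbb E_\nu\sqrt{h_w}\big). \tag{11}
$$

By Appendix A.1, $\hat\rho$ satisfies (1) for $\hat\nu$. Let $w$ be the random ensemble of Theorem 2(a) for the distribution $\hat\nu$ and $u=\hat\rho$. Maximality of $\hat\rho$ and inequality (8) for $\hat\nu$, with $b=\ln d$, give
$$
-\sum_t\ln h_w(x_t)\le\sum_t\ln\frac{p_{\hat\rho}(x_t)}{p_{w^+}(x_t)}\le1+(4L+3)\,nH^2(\hat\nu_w,\hat\nu).
$$
Substitute this into (10) and (11), and average over $w$. Since $\mathbb Ew=\hat\rho$, Jensen's inequality gives $\mathcal E_\nu(\hat\rho^+)\le\mathbb E_w\,\mathcal E_\nu(w^+)$, which proves the claim. $\square$

## B Details of the examples

Suppose $q=q'+q''$, where the coordinates of $q'$ span a space of dimension at most $r$. Then $V_w\preceq2\mathbb E[q'q'^\top]+2\mathbb E[q''q''^\top]$, so
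$$
\mathrm{er}(nV_w)\le r+2n\,\mathbb E_{\nu_w}\|q''\|^2. \tag{12}
$$

**Low rank and bounded ratios.** For the first claim, take $q''=0$. For the second, put the members of weight above $1/k$ into $q'$. Since $q_j\le Rw_j$, (12) gives $k+2nR^2/k$. Take $k=\lceil R\sqrt n\rceil$.

**Laplace mixtures.** Choose at most $2k+1$ knots in $[0,1]$, including the endpoints, so that each open gap has length and $\nu_w$-mass at most $1/k$. For $\theta$ between consecutive knots $a<b$, consider the interpolant
$$
\frac{\sinh(b-\theta)\,p(\cdot|a)+\sinh(\theta-a)\,p(\cdot|b)}{\sinh(b-a)} .
$$
It equals $p(\cdot|\theta)$ outside $(a,b)$. The difference is $1$-Lipschitz, so it is at most $1/k$ inside.

Put into $q'$ the members of weight above $1/k$ and the interpolants of the others. On $[0,1]$ we have $p_w\ge1/(2e)$, so (12) gives $\mathbb D_n\le3k+1+60n/k^4$. Take $k=\lceil n^{1/5}\rceil$.

For the lower bound, give equal weights to $\theta_j=j/k$ and let $\nu=p_w$. The Fourier transform of the kernel is $(1+\omega^2)^{-1}$. Using $p_w\le\frac12$ and Plancherel's identity, restricted to the central period of $\sum_jc_je^{i\omega j/k}$, we get
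$$
c^\top\mathbb E[qq^\top]c\ge\frac2{k^2}\int\Big(\sum_jc_j\,p(x|\theta_j)\Big)^2dx\ge\frac{\|c\|^2}{60k^5}.
$$
With $k=\lfloor n^{1/5}\rfloor$, this gives $\mathbb D_n(\mathcal N_{\rm mix})\ge k/61-1$.

**Misspecification can be free.** Let $\nu'$ have the input distribution of $\nu_w$, with labels drawn from $p_w$. Then $\nu'\in\mathcal N_{\rm mix}$ and $\nu_w\le\nu'/\gamma$. Under both distributions $q$ has mean $w$. Hence $\mathrm{Cov}_{\nu_w}q\preceq\gamma^{-1}\mathrm{Cov}_{\nu'}q$, and the claim follows from Appendix A.2.

**Misspecification can prevent learning.** Let $W_x$ be the total weight that $w$ gives to model $x$. Under $\nu=p_w$ we have $p_w(x)\ge W_x/n$, so
$$
(V_w)_{jj}\le\frac{w_j^2}{n}\Big(\frac1{W_{\theta_j}}-1\Big)\le\frac{w_j}n .
$$
Thus $\mathrm{er}(nV_w)\le1$.

Now let $\nu$ and $w$ both be uniform on $\{1,\dots,n\}$. Then $w$ satisfies (1), and $q_j(x)$ is a constant plus $c\,\mathbf 1\{x=j\}$ with $c\ge\frac12$. The matrix $nV_w$ has eigenvalue $c^2$ with multiplicity $n-1$, so its effective rank is at least $(n-1)/5$.
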